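# Unknown Error Variances Cost a Worst-Case Factor $k^{1/6+o(1)}$ in Identifying a $k$-Sparse Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder model identification can become when the error distribution is unknown. The design is fixed, there are at most $k$ nonzero coefficients, each has magnitude at least $a$, and a bound on the error scale is known. Our benchmark is the threshold $a_{\mathcal G}$, assumed finite, for recovering the model on the same design under i.i.d. Gaussian errors.

For independent sub-Gaussian errors, and for their images under linear contractions, we show that the threshold is at most of order $k^{1/6}\log\log k$ times $a_{\mathcal G}$. Conversely, on some designs, independent Gaussian errors with unknown and nearly equal variances raise it by a factor of order $(k/\log k)^{1/6}$.

We also quantify model uncertainty between the two thresholds. Let the signal be $Aa_{\mathcal G}$, with $\log\log k\lesssim A\lesssim(k/\log k)^{1/6}$. In the worst case over designs, the smallest set of models that covers the truth under unknown sub-Gaussian errors has logarithmic size $k/A^4$, up to a factor $O((\log\log k)^4)$. All results hold in finite samples. They are information-theoretic, and we make no claim of computational efficiency.

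## 1 Introduction

A sparse regression is often fitted in order to learn which predictors matter. When the data cannot settle this question, the appropriate report is a set of models. Wang, Xie and Zhang [22] construct such sets from *repro samples*, which are artificial copies of the error vector. They first find a candidate set that contains the true model with high probability. They then reduce it by conditioning on sufficient statistics.

Their coverage results for the candidate set allow heterogeneous and sub-Gaussian errors. Their size bound and their reduction step use i.i.d. Gaussian errors, and their Remark 3 raises the problem of obtaining tight sets when the error law is unknown. One might expect this to cost only a constant factor, because the usual analyses of model selection need little more than tail bounds. Those analyses, however, give sufficient conditions. They do not compare what is possible on a given design under the two assumptions.

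We make this comparison in the model
$$Y=X\beta_0+U,\qquad X\in\mathbb R^{n\times p},\qquad \tau_0=\operatorname{supp}\beta_0,\qquad|\tau_0|\le k,$$
with the known bound on the error scale normalized to one. The cost can be polynomial in $k$. On some designs a single model can be reported under equal variances, while exponentially many are needed if the variances may differ by one percent.

### 1.1 Contributions

Write $\ell_k=\log\log(k+16)$, and let $a_{\mathcal G}<\infty$ be the Gaussian recovery threshold of the design.

1. For any $A\ge1$, we construct a candidate set of at most $30e^{k/A^4}$ models. It is valid for all sub-Gaussian error vectors once the nonzero coefficients have magnitude at least $C\ell_kAa_{\mathcal G}$ (Theorem 1).
2. For linear contractions of independent sub-Gaussian errors, we reduce this set to one model at signal level $C\ell_kk^{1/6}a_{\mathcal G}$ (Theorem 2).
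3. We show that both exponents are optimal in the worst case over designs, the first in the range $A\lesssim(k/\log k)^{1/6}$. Independent Gaussian errors with variances in $[1-\delta,1]$ suffice, for any fixed $\delta>0$ (Theorem 3).
4. We show that least squares can need a factor of order $k^{1/4}$, so it does not attain this worst-case rate (Theorem 4).

### 1.2 Related works

Conditions for support recovery are given in [16, 21]. Best subset selection on fixed designs is studied in [9, 14]. Minimax results for dependent random designs appear in [6, 7], and [7] shows that best subset selection can be improved upon. Chaabouni and Gamarnik [4] give sufficient conditions for recovery from observations with mixed noise levels. Other confidence sets of models are developed in [5, 11, 19]. To our knowledge, none of these works compares the optimal thresholds for known and unknown error laws on an arbitrary fixed design.

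For two convex hypotheses, the Gaussian test is linear [8] and linear tests extend to sub-Gaussian noise [10], so a polynomial gap does not arise. We use these tests in Section 3.

Several other ideas are borrowed.

- Conditioning on the projection onto the true model comes from [22].
- Square-root likelihoods appear in [2], and the use of a stationary measure is modeled on [3].
- Lemma 2 combines Talagrand's convex hull theorem [17] with Maurey's sampling argument [12].
- Adding noise to limit selection bias follows [15, 18]. Lemma 4 is an inequality of hypercontractive type [1].
- The lower bound builds on the non-identifiability of a Gaussian linear relation observed with error [13].

### 1.3 Notation

Let $\mathcal M=\{\tau\subset[p]:|\tau|\le k\}$. For $\tau\in\mathcal M$, let $V_\tau$ be the column span of $X_\tau$, let $H_\tau$ be the projection onto it, and let $X_\tau^+$ be the pseudoinverse. We write $d(x,K)$ for the Euclidean distance from $x$ to a set $K$. The vector $U^*\sim N(0,I_n)$ is a repro sample, independent of the data. The letters $c,C$ denote positive universal constants that may vary between occurrences. Numbered constants are fixed.

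### 1.4 Organization

Section 2 constructs the candidate set, and Section 3 reduces it to one model. Section 4 gives the lower bounds, and Section 5 discusses what remains open. Proofs are in Appendices A–C.

## 2 Finding candidate models under an unknown error distribution

### 2.1 Error classes and the Gaussian benchmark

Call a random vector $W$ *sub-Gaussian* if $\mathbb Ee^{\langle v,W\rangle}\le e^{\|v\|^2/2}$ for all $v$. We consider four nested classes of error laws, $\mathcal G\subset\mathcal H_\delta\subset\mathcal L\subset\mathcal S$.

- $\mathcal G$ contains only $N(0,I_n)$.
- $\mathcal H_\delta$ contains the independent centered Gaussian errors with variances in $[1-\delta,1]$.
- $\mathcal L$ contains the laws of $\Omega\zeta$, where $\Omega$ is a fixed matrix with $\|\Omega\|_{\rm op}\le1$ and $\zeta$ has independent sub-Gaussian coordinates.
- $\mathcal S$ contains all sub-Gaussian laws.

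Define
$$\Theta_\tau(a)=\{\beta:\operatorname{supp}\beta=\tau,\ |\beta_i|\ge a\text{ for }i\in\tau\},\qquad\Theta(a)=\bigcup_{\tau\in\mathcal M}\Theta_\tau(a),\qquad K_\tau(a)=X\Theta_\tau(a).$$

A *$(\mathcal U,a)$-candidate set* is a possibly randomized set $S(Y)\subset\mathcal M$ such that $\mathbb P(\tau_0\in S)\ge0.9$ for every $\beta_0\in\Theta(a)$ and every error law in $\mathcal U$. It may depend on $X$, $k$ and $a$. Let $N_{\mathcal U}(a)$ be the smallest $N$ for which such a set exists with $|S|\le N$ always. The *recovery threshold* is
$$a_{\mathcal U}=\inf\{a:N_{\mathcal U}(a)=1\}.$$
Our only assumption on the design is $a_{\mathcal G}<\infty$.

We relate $a_{\mathcal G}$ to two geometric quantities,
$$Z(a)=\sup_{x\in\mathbb R^n}\sum_{\tau\in\mathcal M}e^{-d(x,K_\tau(a))^2},\qquad w=\max_{\tau\in\mathcal M}\mathbb E\|X_\tau^+U^*\|_\infty .$$
The first counts the models that come close to a common point. The second is the coefficient error of least squares when the model is known. The function $Z$ is nonincreasing, and scaling gives
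$$Z(ta)=\sup_x\sum_\tau e^{-t^2d(x,K_\tau(a))^2},\qquad t>0.\tag{1}$$

**Lemma 1.** *If $a>a_{\mathcal G}$, then $Z(a)\le5/4$. Whenever $Z(a)\le5/4$, the following hold.*

*(a) The sets $K_\tau(a)$ are at pairwise distance greater than $1$, and each $X_\tau$ has full column rank.*

*(b) $Z(ta)\le1+2e^{-t^2/4}$ for $t\ge1$.*

*(c) $w\le C\ell_ka$.*

In particular, $a_{\mathcal G}+w\le C\ell_ka_{\mathcal G}$.

### 2.2 Algorithm for finding candidate models

The algorithm uses a random walk on the space of mean vectors. Each step projects onto a nearby model and adds a random shift, supplied by the next lemma.

**Lemma 2.** *There is a constant $C_1$ with the following property. If $b\ge C_1w$, then each $V_\tau$ carries a closed symmetric convex set $B_\tau$ and a probability measure $\mu_\tau$ such that:*

*(a) $\|X_\tau^+v\|_\infty\le b$ for all $v\in B_\tau$;*

*(b) $\mathbb P(H_\tau W\notin B_\tau)\le0.001$ for every sub-Gaussian $W$;*

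*(c) $\int e^{\langle u,v\rangle/2-\|u\|^2/4}\mu_\tau(du)\ge0.999\,e^{d(v,B_\tau)^2/4}$ for all $v\in V_\tau$.*

Fix $b\ge C_1w$, and put
$$Z_0=Z(b/\sqrt2),\qquad p_\tau(x)=Z_0^{-1}e^{-d(x,K_\tau(2b))^2/8}.$$
By (1), $\sum_\tau p_\tau(x)\le1$. Start the walk at $0$. From $x$, choose $\tau$ with probability $p_\tau(x)$ and move to $H_\tau x+u$, where $u\sim\mu_\tau$. With the remaining probability, kill the walk.

Let $\nu_t$ be the sub-probability law of the position at time $t$, and set $\nu=\sum_{t\ge0}0.999^t\nu_t$. With $\phi_x(y)=e^{\langle x,y\rangle/2-\|x\|^2/4}$, define the scores
$$F_\tau(y)=\iint p_\tau(x)\,\phi_{H_\tau x+u}(y)\,\mu_\tau(du)\,\nu(dx).\tag{2}$$
They are positive. They are finite because $\phi_x(y)\le e^{\|y\|^2/4}$.

> **Algorithm 1: Candidate models**
>
> **Input:** $X,Y,k,a$ and $A\ge1$, with $b=a/(8A)\ge C_1w$.
>
> **Step 1:** Draw $U^*$ and form $Y^*=(Y+AU^*)/(2A)$.
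>
> **Step 2:** Compute $F_\tau(Y^*)$ for all $\tau\in\mathcal M$.
>
> **Step 3:** Return the $\lfloor30e^{k/A^4}\rfloor$ models with the highest scores, or all models if there are fewer.

### 2.3 Theoretical results for sub-Gaussian errors

Let $R=\#\{\tau:F_\tau(Y^*)\ge F_{\tau_0}(Y^*)\}$ be the rank of the true model. Let $G$ be the event that $H_{\tau_0}Y^*-X\beta_0/(2A)\in B_{\tau_0}$.

**Lemma 3.** *Suppose each $X_\tau$ has full column rank, $A\ge1$, $a\ge8C_1Aw$ and $\beta_0\in\Theta(a)$. For every error law in $\mathcal S$, we have $\mathbb P(G)\ge0.999$ and*
$$\mathbb E(R\,\mathbf 1_G)\le1.003\,Z\!\left(\frac a{12A}\right)e^{k/A^4}.$$
*If $U\sim N(0,I_n)$, the last factor can be omitted.*

For i.i.d. Gaussian errors, the noise inside the true model is independent of the noise outside it. The factor $e^{k/A^4}$ pays for the loss of this independence.

**Theorem 1.** *Let $a_{\mathcal G}<\infty$, $A\ge1$ and $a\ge CA(a_{\mathcal G}+w)$. For every $\beta_0\in\Theta(a)$ and every error law in $\mathcal S$, the output of Algorithm 1 contains $\tau_0$ with probability at least $0.95$. In particular,*
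$$N_{\mathcal S}(C\ell_kAa_{\mathcal G})\le30e^{k/A^4}.$$

The Gaussian case of Lemma 3 gives a bound that we need for the designs in Section 4.

**Corollary 1.** *If $Z(a)\le5/4$ and $w\le a$, then $a_{\mathcal G}\le C_2a$, where $C_2=\max(48,8C_1)$.*

## 3 Reducing the candidate set to a single model

The bound of Lemma 3 isolates one model only when $A$ is of order $k^{1/4}$. We improve on this by comparing the candidates on the original response.

A *signed model* is a pair $j=(\tau,\mathbf s)$ with $\mathbf s\in\{-1,1\}^\tau$. Its means form the polyhedron
$$Q_j=\{X\beta:\operatorname{supp}\beta=\tau,\ s_i\beta_i\ge a\text{ for }i\in\tau\}.$$
For two disjoint such polyhedra, fix a closest pair of points and take the hyperplane that perpendicularly bisects them. We say that $j$ *beats* $l$ if $Y$ lies strictly on the side of $Q_j$.

> **Algorithm 2: Selection of one model**
>
> **Step 1:** Run Algorithm 1 with $A=4k^{1/6}$. Give each candidate $\tau$ the signs of $X_\tau^+Y^*$, treating zero as positive.
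>
> **Step 2:** Keep the signed candidates for which $d(Y,Q_j)^2$ is within $100k$ of its minimum over the candidates.
>
> **Step 3:** Return the support of the kept candidate that beats all other kept candidates. If there is none, return any model.

**Theorem 2.** *Let $a_{\mathcal G}<\infty$ and $a\ge Ck^{1/6}(a_{\mathcal G}+w)$. For every $\beta_0\in\Theta(a)$ and every error law in $\mathcal L$, Algorithm 2 returns $\tau_0$ with probability at least $0.9$. In particular,*
$$a_{\mathcal L}\le C\ell_kk^{1/6}a_{\mathcal G}.$$

The competitors in Step 3 are selected with the same errors on which they are tested. The next lemma controls this dependence.

**Lemma 4.** *Let $U$ have a law in $\mathcal L$, let $A\ge4$ and let $r=\lfloor A^2/8\rfloor$. For every event $E$ determined by $U+AU^*$, every unit vector $u$ and every $t>0$,*
$$\mathbb P\big(E\cap\{\langle u,U\rangle\ge t\}\big)\le e^{-t^2/44}\,\mathbb P(E)^{1-1/r}.$$

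**Remark 1.** After Step 2 there are $e^{O(k/A^2)}$ possible competitors. By Lemma 4, selecting among them costs only the $r$-th root of this number, which is $e^{O(k/A^4)}$. Each comparison has an error exponent of order $A^2$. The two balance when $A^6\asymp k$.

## 4 Lower bounds

### 4.1 Heterogeneous Gaussian errors

**Theorem 3.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $k\ge2$ and $1\le A\le c_\delta(k/\log k)^{1/6}$. There is a design with $n=5k+1$, $\log p\le Ck/A^4$ and $a_{\mathcal G}<\infty$ on which every $(\mathcal H_\delta,Aa_{\mathcal G})$-candidate set satisfies*
$$\sup\mathbb E|S|\ge e^{c_\delta k/A^4}.$$
*The supremum is over $\beta_0\in\Theta(Aa_{\mathcal G})$ and error laws in $\mathcal H_\delta$.*

Theorems 1–3 together give the main conclusion.

**Corollary 2.** *Fix $\delta\in(0,1)$ and $k\ge2$. Take suprema over designs of all dimensions with $a_{\mathcal G}<\infty$. If $\mathcal H_\delta\subset\mathcal U\subset\mathcal L$, then*
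$$c_\delta\Big(\frac k{\log k}\Big)^{1/6}\le\sup_X\frac{a_{\mathcal U}}{a_{\mathcal G}}\le C\ell_kk^{1/6}.$$
*If $\mathcal H_\delta\subset\mathcal U\subset\mathcal S$ and $C\ell_k\le A\le c_\delta(k/\log k)^{1/6}$, then*
$$c_\delta\frac k{A^4}\le\sup_X\log N_{\mathcal U}(Aa_{\mathcal G})\le C\ell_k^4\frac k{A^4}.$$

In the construction, each model predicts a weak linear relation between many pairs of observations. A model-specific pattern of variances cancels the covariance that this relation creates. The relations can then distinguish the models under equal variances, but carry little information under unknown ones.

**Remark 2.** The loss comes from not knowing the variances. If $U\sim N(0,\Sigma)$ with known $\Sigma\preceq I_n$, adding independent $N(0,I_n-\Sigma)$ noise reduces the problem to $\mathcal G$.

**Remark 3.** A level-$0.9$ model confidence set that is valid for all $k$-sparse coefficients and all laws in $\mathcal H_\delta$ is a candidate set in our sense. Theorem 3 therefore bounds the size of any such answer to the problem in [22, Remark 3]. It does not conflict with the coverage theorems of [22].

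### 4.2 Least squares

**Theorem 4.** *For all large $k$, there are a design with $n=4k$, $p=2k$ and $a_{\mathcal G}<\infty$, and a vector $\beta_0\in\Theta(ck^{1/4}a_{\mathcal G})$, with the following property. Under $N(0,I_n)$ errors, with probability at least $1/4$, a false model of the same size has a smaller residual sum of squares than $\tau_0$.*

No penalty that depends only on model size can correct this comparison.

## 5 Discussion

In the worst case over designs, unknown variances raise the recovery threshold by a factor $k^{1/6+o(1)}$. Allowing non-Gaussian marginals and linear dependence, as in $\mathcal L$, does not change the exponent. Several questions remain.

1. Our lower bound uses unequal variances. We do not know the price for i.i.d. errors with an unknown law, and we do not treat heavy tails.
2. For the full class $\mathcal S$, the recovery exponent lies between $1/6$ and $1/4$. The upper value follows from the proof of Corollary 1, using Lemma 3 with $A=3k^{1/4}$.
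3. The designs in Theorem 3 are badly conditioned, and $p$ is superpolynomial in $k$. We do not know the worst-case price when $p$ is polynomial in $k$.
4. We give no efficient way to compute the scores (2).

## Appendix A: Proofs for Section 2

We use two standard facts. First, Cauchy–Schwarz applied to the likelihood ratio gives, for any possibly randomized event $E$,
$$\mathbb P_{N(\theta,\sigma^2I)}(E)^2\le\mathbb P_{N(x,\sigma^2I)}(E)\,e^{\|x-\theta\|^2/\sigma^2}.\tag{3}$$
Second, let $W$ be sub-Gaussian, let $H$ be a projection of rank at most $m$, and let $\xi$ be an independent standard Gaussian vector. For $0\le t<1$,
$$\mathbb Ee^{t\|HW\|^2/2}=\mathbb Ee^{\sqrt t\langle W,H\xi\rangle}\le\mathbb Ee^{t\|H\xi\|^2/2}\le(1-t)^{-m/2}.\tag{4}$$

### A.1 Proof of Lemma 1

If $a>a_{\mathcal G}$, there is a $(\mathcal G,a)$-candidate set with $|S|\le1$. By (3),
$$0.81\,e^{-d(x,K_\tau(a))^2}\le\mathbb P_{N(x,I)}(\tau\in S).$$
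Summing over $\tau$ gives $Z(a)\le1/0.81<5/4$. From now on assume only that $Z(a)\le5/4$.

(a) Taking $x\in K_\tau(a)$ shows that every other set is at squared distance at least $\log4>1$ from $x$. Suppose $X_\tau v=0$ with $v_i\ne0$. Choose $\beta\in\Theta_\tau(a)$ with $\beta_i=a$ and the other coefficients very large. Then $\beta-(a/v_i)v\in\Theta_{\tau\setminus\{i\}}(a)$ has the same mean, which is a contradiction.

(b) By (a), all but at most one of the distances from any $x$ are at least $1/2$. Hence (1) gives $Z(ta)\le1+\frac54e^{-(t^2-1)/4}\le1+2e^{-t^2/4}$.

(c) Fix a nonempty $\tau$, and let $g_i$, $i\in\tau$, be the rows of $X_\tau^+$. They form a basis of $V_\tau$, and $\langle g_i,x\rangle$ is the $i$-th coefficient of $x\in V_\tau$. With $\beta$ as in (a), the point $X\beta-ag_i/\|g_i\|^2$ lies in $K_{\tau\setminus\{i\}}(a)$. Thus $\|g_i\|\le a$.

Consider an $\epsilon$-separated subset of the $g_i$ with diameter at most $4\epsilon$, where $\epsilon\le a$. At most one member has norm below $\epsilon/2$. Split the others into eight groups, each with norms in an interval $[r,r+\epsilon/2]$ where $r\ge\epsilon/2$.

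Let $J$ index one group, and put $e_i=g_i/\|g_i\|$. The identity
$$\|g_i-g_l\|^2=(\|g_i\|-\|g_l\|)^2+\|g_i\|\|g_l\|\|e_i-e_l\|^2$$
gives, for distinct $i,l\in J$,
$$\tfrac34\epsilon^2\le\|g_i\|\|g_l\|\|e_i-e_l\|^2\le16\epsilon^2.$$

Set $\lambda=6ra/\epsilon^2$. Choose $x\in V_\tau$ with $\langle e_l,x\rangle=\lambda$ for $l\in J$ and with all other coefficients very large. For $i\in J$, the point $\theta_i=x-\lambda e_i$ has $i$-th coefficient zero. Since $\|g_i\|\le2r$, its coefficient at $l\in J\setminus\{i\}$ is
$$\tfrac12\lambda\|g_l\|\|e_i-e_l\|^2\ge\frac{3\lambda\epsilon^2}{16r}\ge a.$$
Therefore $\theta_i\in K_{\tau\setminus\{i\}}(a)$. Also $\|\theta_i-\theta_l\|\le4\lambda\epsilon/r=24a/\epsilon$. Evaluating the sum in $Z(a)$ at one of these points gives $|J|\le\frac54e^{576a^2/\epsilon^2}$. The whole separated subset therefore has at most $e^{580a^2/\epsilon^2}$ members.

Let $\mathcal N(\epsilon)$ be the number of $\epsilon$-balls needed to cover $\{g_i\}$. We have shown that $\mathcal N(\epsilon)\le\mathcal N(2\epsilon)e^{580a^2/\epsilon^2}$, and $\mathcal N(\epsilon)=1$ for $\epsilon\ge a$. Iterating gives $\log\mathcal N(\epsilon)\le800a^2/\epsilon^2$. Also $\mathcal N(\epsilon)\le k$. Dudley's entropy bound [17], applied to $\{g_i\}\cup\{0\}$, now yields
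$$\mathbb E\max_i|\langle g_i,U^*\rangle|\le C\int_0^a\min\{\sqrt{\log(k+1)},\,a/\epsilon\}\,d\epsilon\le C\ell_ka.\qquad\square$$

### A.2 Proof of Lemma 2

For the empty model take $B_\tau=\{0\}$ and $\mu_\tau=\delta_0$. Otherwise we use Talagrand's convex hull theorem [17]. It states that a finite set $\mathcal T\ni0$ in a Euclidean space lies in the closed convex hull of $0$ and a sequence $t_1,t_2,\dots$ with
$$\|t_l\|\sqrt{\log(l+1)}\le C\,\mathbb E\max_{t\in\mathcal T}\langle t,U^*\rangle .$$
Apply it in $V_\tau$ to the rows of $X_\tau^+$ together with $0$, and omit any zero $t_l$. Define
$$B_\tau=\{v\in V_\tau:|\langle t_l,v\rangle|\le b\text{ for all }l\},\qquad s_l=b/\|t_l\|^2,\qquad q_l=e^{-bs_l/4}.$$
Part (a) is immediate. For $C_1$ large enough, $2\sum_lq_l\le0.001$. The sub-Gaussian tail bound and a union bound then give (b).

Let $N_l$ be independent integer variables with $\mathbb P(N_l=j)=\frac{1-q_l}{1+q_l}q_l^{|j|}$. Almost surely only finitely many are nonzero. Let $\mu_\tau$ be the law of $\sum_lN_ls_lt_l$.

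Take any finitely supported integer sequence $(n_l)$, and put $u=\sum_ln_ls_lt_l$. Keeping only this outcome shows that the integral in (c) is at least
$$0.999\exp\Big\{\tfrac12\langle u,v\rangle-\tfrac14\|u\|^2-\tfrac b4\sum_l|n_l|s_l\Big\}.\tag{5}$$

Let $v'$ be the projection of $v$ onto $B_\tau$, and put $z=v-v'$. Since $t_l\to0$, only finitely many constraints matter near $v'$. Hence $z=\sum_l\lambda_lt_l$ is a finite sum with
$$\langle z,v'\rangle=b\sum_l|\lambda_l|=:h.$$
Obtain $n_l$ by rounding $\lambda_l/s_l$ to a neighboring integer, independently and without bias. Then $\operatorname{Var}(n_l)\le\mathbb E|n_l|=|\lambda_l|/s_l$. Consequently
$$\mathbb E\langle u,v\rangle=\|z\|^2+h,\qquad\mathbb E\|u\|^2\le\|z\|^2+h,\qquad\mathbb E\,b\sum_l|n_l|s_l=h.$$
The exponent in (5) has expectation at least $\|z\|^2/4$, so some outcome of the rounding proves (c). $\square$

### A.3 Proof of Lemma 3

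Write $H=H_{\tau_0}$, $B=B_{\tau_0}$, $K=K_{\tau_0}(2b)$ and $x^\perp=x-Hx$. Put $\theta=X\beta_0/(2A)$, so that $\theta\in K_{\tau_0}(4b)$. The vector $Y^*-\theta=U/(2A)+U^*/2$ is sub-Gaussian, so $\mathbb P(G)\ge0.999$ by Lemma 2(b).

*Step 1: a bound for the rank.* One step of the walk maps $\nu$ to $\sum_t0.999^t\nu_{t+1}\le\nu/0.999$. Hence, for every $y$,
$$\sum_\tau F_\tau(y)\le\frac1{0.999}\int\phi_x(y)\,\nu(dx).\tag{6}$$

Suppose $Hy-\theta\in B$. By Lemma 2(a), $Hy-B\subset\theta+2B\subset K$. Thus
$$d(x,K)^2\le\|x^\perp\|^2+d(Hy-Hx,B)^2.$$
For $u\in V_{\tau_0}$ we have $\phi_{Hx+u}(y)=\phi_{Hx}(Hy)\,e^{\langle u,Hy-Hx\rangle/2-\|u\|^2/4}$. Lemma 2(c) therefore gives
$$F_{\tau_0}(y)\ge\frac{0.999}{Z_0}\int\phi_{Hx}(Hy)\,e^{-\|x^\perp\|^2/8}\,\nu(dx).\tag{7}$$

Put $g=2(HY^*-\theta)=HU^*+HU/A$. Let $\pi_g$ be the probability measure proportional to $\phi_{Hx}(\theta+g/2)e^{-\|x^\perp\|^2/8}\nu(dx)$. Since $R\le\sum_\tau F_\tau(Y^*)/F_{\tau_0}(Y^*)$, (6) and (7) show that on $G$,
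$$R\le1.003\,Z_0\int e^{\langle x^\perp,Y^*\rangle/2-\|x^\perp\|^2/8}\,\pi_g(dx).$$
The vector $(I-H)U^*$ is independent of $(g,U)$. Integrating it out gives
$$\mathbb E(R\,\mathbf 1_G)\le1.003\,Z_0\,\mathbb E\Psi(g,U),\qquad\Psi(g,u)=\int e^{\langle x^\perp,u\rangle/(4A)-3\|x^\perp\|^2/32}\,\pi_g(dx).$$
Also $Z_0\le Z(a/(12A))$, because $8\sqrt2<12$.

*Step 2: the dependence between $g$ and $U$.* Let $r=3A^2$. For each fixed $g$, Jensen's inequality and sub-Gaussianity give
$$\mathbb E_U\Psi(g,U)^r\le\int\exp\Big\{\Big(\frac{r^2}{32A^2}-\frac{3r}{32}\Big)\|x^\perp\|^2\Big\}\pi_g(dx)=1.\tag{8}$$
The function $\Psi$ depends on its second argument only through $(I-H)U$. If $U\sim N(0,I_n)$, this vector is independent of $g$. Then (8) gives $\mathbb E\Psi\le1$, which proves the Gaussian statement.

In general, let $\mathbb E_0$ denote expectation when $g$ is standard Gaussian on $V_{\tau_0}$ and independent of $U$. Relative to this law, the true law of $(g,U)$ has density
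$$f=e^{\langle HU,g\rangle/A-\|HU\|^2/(2A^2)}.$$
Let $r'=r/(r-1)$, so that $r'(r'-1)=r/(r-1)^2\le3/(4A^2)$. By (4),
$$\mathbb E_0f^{r'}=\mathbb Ee^{r'(r'-1)\|HU\|^2/(2A^2)}\le\Big(1-\frac3{4A^4}\Big)^{-k/2}\le e^{k/A^4}.$$
Hölder's inequality and (8) give $\mathbb E\Psi=\mathbb E_0(f\Psi)\le e^{k/A^4}$. $\square$

### A.4 Proofs of Theorem 1 and Corollary 1

For Theorem 1, take $C\ge\max(13,8C_1)$. Lemma 1 gives $Z(a/(12A))\le5/4$. By Lemma 3 and Markov's inequality,
$$\mathbb P\big(G^c\cup\{R>30e^{k/A^4}\}\big)\le0.001+\frac{1.003\times1.25}{30}<0.05.\tag{9}$$
The last assertion of the theorem follows from Lemma 1(c).

For Corollary 1, compute the scores at signal level $C_2a$ with $A=1$, and return the top model. By Lemma 1(b), $Z(C_2a/12)\le Z(4a)<1.04$. The Gaussian case of Lemma 3 gives
$$\mathbb P(R\ge2)\le\mathbb P(G^c)+\mathbb E\{(R-1)\mathbf 1_G\}\le0.002+1.003\times1.04-1<0.1.\qquad\square$$

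## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 4

Write $U=\Omega\zeta$. We may realize $U^*$ as $\Omega\xi+(I-\Omega\Omega^\top)^{1/2}\xi'$, where $\xi,\xi'$ are standard Gaussian and $\zeta,\xi,\xi'$ are independent. Then $E$ is determined by $(\zeta+A\xi,\xi')$. Put $f_v=\mathbb E(e^{\langle v,\zeta\rangle}\mid\zeta+A\xi)$. We claim that
$$\mathbb Ef_v^r\le e^{11r\|v\|^2}.\tag{10}$$
Both sides factor over coordinates, so it suffices to treat dimension one.

Let $h=(\zeta+A\xi)/A^2$ and $\psi(t)=\mathbb Ee^{t\zeta-\zeta^2/(2A^2)}$. We have $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1$. Jensen's inequality and sub-Gaussianity therefore give $e^{-1/(2A^2)}\le\psi(t)\le e^{t^2/2}$. By Bayes' formula,
$$f_v=\frac{\psi(h+v)}{\psi(h)}\le e^{h^2+v^2+1/(2A^2)}.$$
The variable $Ah/\sqrt2$ is sub-Gaussian and $r\le A^2/8$, so (4) gives $\mathbb Ee^{rh^2}\le\sqrt2$. Thus $\mathbb Ef_v^r\le2e^{rv^2}$ for all $v$. This proves (10) when $rv^2\ge1$.

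Now suppose $rv^2<1$. Let $W$ be the sum of $r$ conditionally independent draws from the law of $\zeta$ given $h$. Then $\mathbb Ef_v^r=\mathbb Ee^{vW}$ and $\mathbb EW=0$. The bound just proved, at $v=\pm r^{-1/2}$, gives $\mathbb Ee^{|W|/\sqrt r}\le4e<11$. Comparing power series,
$$\mathbb Ee^{vW}\le1+rv^2\,\mathbb Ee^{|W|/\sqrt r}\le e^{11rv^2}.$$
This proves (10).

Finally, for $\lambda>0$, Markov's and Hölder's inequalities bound the probability in the lemma by
$$e^{-\lambda t}\,\mathbb E\big(\mathbf 1_Ef_{\lambda\Omega^\top u}\big)\le e^{-\lambda t+11\lambda^2}\,\mathbb P(E)^{1-1/r}.$$
Take $\lambda=t/22$. $\square$

### B.2 Proof of Theorem 2

Let $\kappa=\max(30,8C_1)$. For $C$ large enough, Lemma 1 and the hypothesis give
$$Z\big(a/(\kappa A)\big)\le5/4,\qquad w\le a/(\kappa A).$$
Put $\theta=X\beta_0$ and $d_\tau=d(\theta,K_\tau(a))$, and let $j_0$ be the true signed model. By (1),
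$$\sum_\tau e^{-d_\tau^2/(\kappa A)^2}\le5/4.\tag{11}$$
By Lemma 1(a), polyhedra with different supports are at distance at least $\kappa A$.

*Step 1: the true signed model is a candidate.* On $G$, Lemma 2(a) shows that $X_{\tau_0}^+Y^*$ has the signs of $\beta_0$. By (9), $j_0$ is a signed candidate with probability at least $0.95$.

*Step 2: distant competitors are removed.* The projection $H_{\tau\cup\tau_0}$ onto $V_\tau+V_{\tau_0}$ has rank at most $2k$. Apply (4) with $t=1/2$, then Markov's inequality and (11). With probability at least $1-\frac54e^{-5}>0.99$,
$$\|H_{\tau\cup\tau_0}U\|^2\le4\{k+5+d_\tau^2/(\kappa A)^2\}\qquad\text{for all }\tau\in\mathcal M.$$
On this event, $\|H_{\tau\cup\tau_0}U\|\le5\sqrt k+d_\tau/8$. For $\theta'\in K_\tau(a)$ and $D=\|\theta'-\theta\|\ge d_\tau$, it follows that
$$\|Y-\theta'\|^2-\|U\|^2\ge\tfrac34D^2-10\sqrt kD\ge\tfrac12D^2-100k.$$
Also $d(Y,Q_{j_0})^2\le\|U\|^2$. Hence, if $j_0$ is a candidate, it is kept. Moreover, every kept candidate then belongs to the nonrandom set
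$$\mathcal J=\{j:d(\theta,Q_j)^2\le400k\}.$$

*Step 3: the size of $\mathcal J$.* By (11), at most $\frac54e^{400k/A^2}$ supports occur in $\mathcal J$. Fix one of them, $\tau$. For $j=(\tau,\mathbf s)\in\mathcal J$, choose $\theta_j\in Q_j$ with $\|\theta_j-\theta\|^2\le400k$.

Under $y\sim N(\theta_j,A^2I)$, the vector $X_\tau^+y$ has signs $\mathbf s$ with probability at least $1-Aw/a\ge1/2$. By (3), the same event has probability at least $\frac14e^{-400k/A^2}$ under $N(\theta,A^2I)$. These events are disjoint for different $\mathbf s$. Therefore
$$|\mathcal J|\le5e^{800k/A^2}.$$

*Step 4: the pairwise comparisons.* Let $j\in\mathcal J$ have support different from $\tau_0$. If $j_0$ does not beat $j$, then $\langle u_j,U\rangle\ge\kappa A/2$, where $u_j$ is the nonrandom unit normal of their hyperplane pointing toward $Q_j$.

Let $E_j$ be the event that $j$ is a signed candidate. It is determined by $U+AU^*$, and $\sum_j\mathbb P(E_j)\le30e^{k/A^4}$. By Lemma 4 and Hölder's inequality, the probability that $j_0$ fails to beat some such candidate is at most
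$$e^{-\kappa^2A^2/176}\sum_{j\in\mathcal J}\mathbb P(E_j)^{1-1/r}\le e^{-\kappa^2A^2/176}\,|\mathcal J|^{1/r}\cdot30e^{k/A^4}.$$
We have $r\ge A^2/16$, $k/A^4=A^2/4096$, $\kappa\ge30$ and $A\ge4$. The last expression is therefore at most $150e^{-5A^2+4A^2}<0.01$.

The total error probability is below $0.07$. The bound on $a_{\mathcal L}$ follows from Lemma 1(c). $\square$

## Appendix C: Proofs for Section 4

### C.1 From affine subspaces to a design matrix

Let $\mathcal A_1,\dots,\mathcal A_M\subset\mathbb R^q$ be affine subspaces of dimension $k-1$, with $M\ge2$ and
$$\sup_x\sum_je^{-\epsilon\,d(x,\mathcal A_j)^2}\le6/5.\tag{12}$$
Fix a point $o_j\in\mathcal A_j$ and a linear isometry $E_j$ from $\mathbf 1^\perp\subset\mathbb R^k$ onto the direction space of $\mathcal A_j$.

Divide $p=Mk$ coefficients into $M$ blocks of length $k$. Write block $j$ of a vector $\beta$ as $t_j\mathbf 1+\beta_j^\circ$, with $\beta_j^\circ\perp\mathbf 1$. For each index set $I$ with $|I|\le2k$, the subspace
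$$\{(\beta_1^\circ,\dots,\beta_M^\circ):\operatorname{supp}\beta\subset I\}$$
has dimension at most $2k$. A generic matrix $\Phi=(\Phi_1,\dots,\Phi_M)$ with $2k$ rows is injective on all these subspaces. Fix such a matrix.

For $T>0$, define a design with $q+2k+1$ rows by
$$X\beta=\Big(\sum_j(t_jo_j+T^2E_j\beta_j^\circ),\ \ T\sum_j\Phi_j\beta_j^\circ,\ \ T\sum_jt_j\Big).\tag{13}$$

**Lemma 5.** *Under (12), the design (13) has $a_{\mathcal G}\le2C_2\sqrt\epsilon$ for all large $T$.*

*Proof.* We verify the conditions of Corollary 1 at $a=2\sqrt\epsilon$.

If the last two components of $X\beta$ vanish and $|\operatorname{supp}\beta|\le k$, then $\beta$ is constant on each block and $\sum_jt_j=0$. At most one block can be nonzero, so $\beta=0$. The smallest singular value of each nonempty $X_\tau$ therefore tends to infinity with $T$, and $w\to0$.

By (1), it remains to show that for any points $x_T$,
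$$\limsup_{T\to\infty}\sum_\tau e^{-16\epsilon\,d(x_T,K_\tau(1/2))^2}\le6/5.$$
Pass to a subsequence that attains the limit superior and along which each distance is bounded or tends to infinity. Call $\tau$ *near* in the first case. For each near $\tau$, let $\beta^\tau\in\Theta_\tau(1/2)$ give a closest point. If at most one model is near, there is nothing to prove.

Let $\tau\ne\tau'$ be near, and put $\Delta=\beta^\tau-\beta^{\tau'}$, with block means $t_j$. Since $X\Delta$ is bounded, $\Delta_j^\circ\to0$ for all $j$, and $\sum_jt_j\to0$. Some coordinate of $\Delta$ has magnitude at least $1/2$. For large $T$, at least two block means thus have magnitude at least $1/(3M)$, and all $2k$ coordinates of these blocks are nonzero. It follows that $\tau$ and $\tau'$ are disjoint and that their union consists of two blocks, say $j$ and $l$.

Suppose exactly two models are near. Then $|t_j|\ge\frac12-o(1)$ and $t_l=-t_j+o(1)$, so
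$$\|X\Delta\|\ge\tfrac12d(\mathcal A_j,\mathcal A_l)-o(1).$$
One of the two distances from $x_T$ is at least $\frac14d(\mathcal A_j,\mathcal A_l)-o(1)$. By (12), $e^{-\epsilon d(\mathcal A_j,\mathcal A_l)^2}\le1/5$. The claim follows in this case.

Suppose at least three models are near. For distinct near models, $\tau=(\tau\cup\tau')\cap(\tau\cup\tau'')$, so each near model is a block. The means of the vectors $\beta^\tau$ on their own blocks differ by $o(1)$. Let $t$ be one of these means, so $|t|\ge\frac12-o(1)$. If $\tau$ is block $j$, the first component of $X\beta^\tau$ is within $o(1)$ of $t\mathcal A_j$. With $x_T'$ denoting the first component of $x_T$,
$$d(x_T,K_\tau(1/2))\ge\tfrac14d(x_T'/t,\mathcal A_j)-o(1).$$
The claim again follows from (12). $\square$

### C.2 Proof of Theorem 3

**Lemma 6.** *There is $c_1>0$ with the following property. If $L\ge1$, $M\ge2$ and $L\log M\le c_1k$, then there are a subspace $W\subset\mathbb R^k$, diagonal sign matrices $D_1,\dots,D_M$ and unit vectors $v_1,\dots,v_M\in W$ such that:*

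*(a) for $j\ne l$, $\|(D_j-D_l)\mathbf 1\|\ge\sqrt k$, and $\|(D_j-D_l)u\|\ge\|u\|/2$ for all $u\in W$;*

*(b) $\sum_{j\in J}\langle u,v_j\rangle^2\le36\|u\|^2$ for all $u$ and all $J$ with $|J|\le L$.*

*Proof.* For an $m\times m'$ standard Gaussian matrix with $m\ge m'$, each of the bounds
$$s_{\max}\le\sqrt m+\sqrt{m'}+t,\qquad s_{\min}\ge\sqrt m-\sqrt{m'}-t$$
fails with probability at most $e^{-t^2/2}$ [20]. We take $c_1$ small, which also makes $k$ large.

By Hoeffding's inequality and a union bound, we can choose sign matrices that pairwise differ in at least $k/4$ entries. Let $W$ be the column span of a $k\times m'$ Gaussian matrix, with $m'=\lfloor k/100\rfloor$. Apply the bounds with $t=\sqrt k/10$. With positive probability, this matrix has norm at most $1.2\sqrt k$, and its restriction to the rows where any two sign matrices differ has smallest singular value at least $0.3\sqrt k$. This proves (a).

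For (b), draw $M$ independent standard Gaussian vectors in $W$. Take a union bound over the vectors and over at most $M^L$ subsets. With positive probability, all the vectors have norm at least $\sqrt{m'}/2$, and any $L$ or fewer form a matrix of norm at most $3\sqrt{m'}$. Normalize them. $\square$

*Step 1: parameters.* Put $c_0=\min(c_1/2313,\,1/4)$ and $\eta=\min(\delta/2,\sqrt{c_0})$. Define
$$s=96C_2A,\qquad\lambda=\eta/s^2,\qquad\rho^2=c_0\lambda^2k,$$
$$L=\lfloor256/\lambda^2\rfloor+1,\qquad h^2=s^2\log(5L),\qquad M=\lceil e^{8\rho^2}\rceil.$$
The inequality $h^2\le\rho^2/2$ is equivalent to $s^6\log(5L)\le c_0\eta^2k/2$. It holds throughout the stated range of $A$ if $c_\delta$ is small enough. It implies $\rho\ge1$, and hence
$$M\le e^{9\rho^2},\qquad L\log M\le2313c_0k\le c_1k.$$

Apply Lemma 6, and let $P$ be the projection onto $W$. The unit vectors $f_j=D_j\mathbf 1/\sqrt k$ are at pairwise distance at least $1$. Define affine subspaces of dimension $k-1$ in $\mathbb R^{3k}$ by
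$$\mathcal A_j=\{(u,\ \lambda D_jPu,\ hf_j):u\in\mathbb R^k,\ \langle u,v_j\rangle=s\rho\}.$$

*Step 2: the Gaussian threshold is small.* We verify (12) with $\epsilon=144/s^2$. First ignore the third component. Fix a point $(u,y)$ and put $r=s\rho/4$. Subspaces farther than $r$ from this point contribute at most $Me^{-9\rho^2}\le1$ to the sum.

Each subspace $j$ within distance $r$ satisfies
$$\|y-\lambda D_jPu\|\le2r,\qquad\langle Pu,v_j\rangle\ge3r.$$
Suppose there are $L$ such subspaces. Comparing two of them by Lemma 6(a) gives $\|Pu\|\le8r/\lambda$. Lemma 6(b) then gives $9r^2L\le36\cdot64r^2/\lambda^2$, contrary to the choice of $L$. The sum without the third component is therefore at most $L$.

The third component adds at least $h^2/4$ to all but at most one of the squared distances. The full sum is thus at most $1+Le^{-\epsilon h^2/4}\le6/5$. By Lemma 5, for all large $T$,
$$Aa_{\mathcal G}\le24C_2A/s=1/4.\tag{14}$$

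*Step 3: unequal variances hide the model.* Under model $j$, let $\gamma\sim N(0,I_k)$ and $P_j=P-v_jv_j^\top$. Choose the point of $\mathcal A_j$ given by
$$u=s\rho v_j+sP_j\gamma+\sqrt k(I-P)\gamma.$$
Add centered Gaussian noise $(z^+,z^-,z^0)$, independent of $\gamma$. Each component has covariance $I_k$, the last is independent of the other two, and
$$\operatorname{Cov}(z^+,z^-)=-\eta D_j.$$
The variables $(z_i^+\pm z_i^-)/\sqrt2$ are independent, with variances in $\{1-\eta,1+\eta\}$. We take these rotated coordinates as the first $2k$ rows of the design. This rotation does not depend on $j$ and does not affect $a_{\mathcal G}$.

Let $\mathbb P_j$ be the resulting law of $(Y^+,Y^-,Y^0)$. Let $\mathbb Q$ be the centered Gaussian law with covariance
$$\operatorname{diag}\big(I+s^2P+k(I-P),\ I,\ I\big).$$
To compute the Kullback–Leibler divergence, replace $Y^-$ by $D_jY^-$. This leaves $\mathbb Q$ unchanged. Since $\lambda s^2=\eta$, under $\mathbb P_j$ the pair $(Y^+,D_jY^-)$ has mean $(s\rho v_j,\lambda s\rho v_j)$ and covariance
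$$\begin{pmatrix}I+s^2P_j+k(I-P)&-\eta(I-P_j)\\-\eta(I-P_j)&I+\eta\lambda P_j\end{pmatrix}.$$
Choose an orthonormal basis adapted to $W^\perp$, $W\cap v_j^\perp$ and $v_j$. Under both laws, the pair splits into independent bivariate normals. Using $\eta\le1/2$ and $s\ge1$, the contributions to the divergence are as follows.

- Each direction in $W^\perp$ contributes $-\frac12\log\{1-\eta^2/(1+k)\}\le1/k$.
- Each direction in $W\cap v_j^\perp$ contributes $\frac12\{\eta\lambda-\log(1+\eta\lambda)\}\le\eta^2\lambda^2/4$.
- The direction $v_j$ contributes
$$\frac12\Big\{\frac{1+s^2\rho^2}{1+s^2}-1+\lambda^2s^2\rho^2+\log\frac{1+s^2}{1-\eta^2}\Big\}\le\rho^2+\tfrac12\log(1+s^2).$$
- The component $Y^0$ contributes $h^2/2$.

We have $k\eta^2\lambda^2\le\rho^2$ and $1+\frac12\log(1+s^2)\le h^2/2$. Summing gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le\tfrac54\rho^2+h^2\le2\rho^2.$$

Suppose $j$ is uniform, and a list of at most $N$ indices contains it with probability at least $1/2$. If the observation had law $\mathbb Q$ independently of $j$, this probability would be at most $N/M$. Data processing therefore gives Fano's inequality, $2\rho^2\ge\frac12\log(M/N)-\log2$. Hence
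$$\log N\ge4\rho^2-2\log2.\tag{15}$$

*Step 4: return to regression.* Write the random point of $\mathcal A_j$ as $o_j+E_jv$. Let $\beta$ equal $\mathbf 1+v/T^2$ on block $j$ and zero elsewhere. Then
$$X\beta=(o_j+E_jv,\ \Phi_jv/T,\ T).$$
Give the last $2k+1$ rows independent standard normal errors.

As $T\to\infty$, the probability that all coefficients in block $j$ are at least $1/2$ tends to one. Also, the total variation distance between the law of the response and $\mathbb P_j\otimes N((0,T),I)$ tends to zero. The second factor of this product does not depend on $j$.

Divide the response by $\sqrt{1+\eta}$. The errors then have a law in $\mathcal H_\delta$. With probability tending to one, the coefficient vector has support block $j$ and lies in $\Theta(1/4)\subset\Theta(Aa_{\mathcal G})$, by (14).

Let $S$ be any $(\mathcal H_\delta,Aa_{\mathcal G})$-candidate set, and put $N=4\sup\mathbb E|S|$. Replace $S$ by the empty set when $|S|>N$. By Markov's inequality, its coverage remains at least $0.65$. Simulating the last $2k+1$ rows turns it into a list for the problem of Step 3, with success probability at least $0.65-o(1)$. The $o(1)$ term is uniform over $S$.

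Fix $T$ large enough that this probability is at least $1/2$ and (14) holds. Then (15) gives
$$\log\sup\mathbb E|S|\ge4\rho^2-4\log2\ge\rho^2=\frac{c_0\eta^2}{(96C_2)^4}\cdot\frac k{A^4}.$$
Finally, $n=5k+1$ and $\log p\le9\rho^2+\log k\le Ck/A^4$. $\square$

### C.3 Proofs of Corollary 2 and Theorem 4

For Corollary 2, Theorem 3 gives $N_{\mathcal H_\delta}(Aa_{\mathcal G})\ge e^{c_\delta k/A^4}>1$, and hence $a_{\mathcal H_\delta}\ge Aa_{\mathcal G}$. This proves both lower bounds. If $c_\delta(k/\log k)^{1/6}<1$, the first is trivial. The upper bounds are Theorem 2 and Theorem 1, the latter with $A/(C\ell_k)$ in place of $A$.

For Theorem 4, take two affine subspaces of $\mathbb R^{2k-1}$,
$$\mathcal A_1=\mathbb R^{k-1}\times\{0\}\times\{0\},\qquad\mathcal A_2=\{0\}\times\mathbb R^{k-1}\times\{k^{1/4}\},$$
with $o_1=0$. Every point is at distance at least $k^{1/4}/2$ from one of them, so (12) holds with $\epsilon=8/\sqrt k$. By Lemma 5, $a_{\mathcal G}\le Ck^{-1/4}$ for large $T$. The design has $n=4k$ and $p=2k$.

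Let $\beta_0$ equal $\mathbf 1$ on block $1$ and zero elsewhere, so that $\beta_0\in\Theta(ck^{1/4}a_{\mathcal G})$. Write the errors as $(z,z',z'')$ according to (13). The residual sum of squares of block $j$ is
$$\min_{t\in\mathbb R,\ v\perp\mathbf 1}\Big\{\|z-to_j-E_jv\|^2+\|z'-\Phi_jv/T\|^2+\big(T(1-t)+z''\big)^2\Big\}.$$
As $T\to\infty$, this converges to $d(z,\mathcal A_j)^2+\|z'\|^2$. The limiting difference between block $2$ and block $1$ has the law of
$$\chi^2_{k-1}-\tilde\chi^2_{k-1}+\sqrt k-2k^{1/4}\xi,$$
where $\xi\sim N(0,1)$ and the three random terms are independent. After division by $2\sqrt k$, this converges in law to $N(1/2,1)$ as $k\to\infty$. The limit is negative with probability greater than $0.3$. Taking first $k$ and then $T$ large proves the theorem. $\square$
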